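# Application of the envelope theorem to the errors of maximum likelihood estimators: a short derivation of the second order bias and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short derivation of the expansions of Zanolin, Vitale and Makris for the bias and the covariance matrix of a maximum likelihood estimator (MLE), through order $n^{-2}$. The model is smooth, with any finite number of parameters, a nonsingular Fisher matrix and log-likelihood derivatives with finite moments. Here $n$ is the number of independent, identically distributed observations or, for additive colored Gaussian noise, the squared signal-to-noise ratio (SNR). We add a source term to the log-likelihood and expand the expected value of its maximum. The second order of this scalar has nine terms, and a single differentiation turns them into both the bias and the full covariance matrix. The original expressions are recovered term by term, up to one misprinted index. Those expressions are formal. Under a bound on the seventh derivatives and a tail condition on the estimator, we also show that the remainder is $O(n^{-3})$.

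## I. Introduction

The accuracy with which an interferometer can measure the parameters of a gravitational wave is usually forecast with the inverse of the Fisher information matrix. That forecast is only the leading term of an expansion, and at moderate SNR the next term can be as large. Zanolin, Vitale and Makris [1] gave the first two orders of the bias and of the covariance of an MLE for arbitrary noise and any number of parameters. Their expressions were later used for merger waveforms [2] and for detector networks [3].

Corrections of this kind have a long history. The first order bias is in Cox and Snell [4]. Higher orders were obtained by Shenton and Bowman [5] and by Naftali and Makris [6], and for Gaussian noise in [7, 8]. General M-estimators are treated in [9], and a recent geometric discussion of the covariance is in [10].

The derivations of the second order that we know of first expand the estimator and then take expectations. For the second order bias the estimator is needed through the fourth degree in the noise. Its terms of degree three and four contain 27 different monomials, whose moments must then be sorted by powers of $1/n$. In [1] a further change of parameters is used to pass from the bias to the covariance.

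In this paper we expand the *height* of the likelihood peak instead of its position. Let $L$ be the normalized log-likelihood and $f$ a function of the parameters. At a nondegenerate peak the envelope theorem gives

$$
f(\hat\vartheta)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\ \max_t\,[L(t)+\epsilon f(t)].
$$

Because the height is stationary, it can be found through the fourth degree from the position through the second. Its terms of degree three and four contain seven monomials, and their expectation has nine terms at order $n^{-2}$. The product rule does the rest: a linear $f$ gives the bias and a quadratic $f$ gives the covariance.

The ingredients are classical.

- The expected height of the peak was expanded by Lawley [11] for the likelihood ratio test. Steps 3 and 4 of our derivation are essentially his calculation, carried out without the information identity, as for a misspecified model [12].
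- Differentiation with respect to a source is standard in field theory, and the saving due to stationarity is familiar from variational perturbation theory.
- The closest result is that of Kosmidis and Lunardon [13]. They remove the *first* order bias with the gradient of a scalar penalty related to information criteria. Up to sign and normalization, that penalty is the empirical version of our $\Phi_1$.
- The remainder estimate uses a truncation argument in the manner of Bhattacharya and Ghosh [14].

What we have not found in the literature is the use of the expected height to generate the second order bias and covariance. The proof relies only on the implicit function theorem, Taylor's theorem and the expression of moments through cumulants.

Section II states the expansions, and Section III specializes them to colored Gaussian noise. Section IV gives the one-parameter case and some checks. Section V identifies the general result with the expressions of [1], and Section VI concludes. The complete proof is in Appendix A.

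## II. Expansions of the bias and the covariance in arbitrary noise

Let $l(t)$ be the log-likelihood, $\vartheta\in\mathbb R^D$ the true parameter, and $L=l/n$. The MLE $\hat\vartheta$ is a stationary point of $L$. For a nonempty string of indices $\alpha=a_1\dots a_s$, let $L_\alpha$ be the corresponding partial derivative at $\vartheta$. We assume that the joint cumulants satisfy

$$
\operatorname{cum}(L_{\alpha_1},\dots,L_{\alpha_k})=n^{1-k}\,\kappa_{\alpha_1,\dots,\alpha_k},
\tag{1}
$$

with $\kappa$ independent of $n$, and that

$$
\kappa_a=0,\qquad \kappa_{a,b}=-\kappa_{ab}=i_{ab},\qquad (i_{ab})\ \text{positive definite}.
\tag{2}
$$

Thus $\kappa_{abc}$ is a mean, $\kappa_{ab,c}$ a covariance and $\kappa_{ab,c,d}$ a third central moment.

Cumulants add over independent variables. Hence (1) holds for $n$ independent, identically distributed data vectors, discrete or continuous, whenever the moments exist. The $\kappa$'s are then those of a single vector. Equations (2) are the usual identities of a regular model.

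We write $i^{ab}$ for the inverse Fisher matrix. **A repeated lower index is contracted with this inverse**, so that $X_aY_a$ means $i^{ab}X_aY_b$. Set

$$
\beta_a=\kappa_{ab,b}+\tfrac12\kappa_{abc}\kappa_{b,c}.
\tag{3}
$$

Let $\Phi_2$, $A_m$ and $S_{rs}$ be the sums of the three columns of Table I. The last two columns are derivatives of the first, as shown in Appendix A. Only the symmetric part of $S_{rs}$ is used, so its entries are recorded up to an exchange of $r$ and $s$.

**Table I.** The nine terms of $\Phi_2$ and their contributions to $A_m$ and $S_{rs}$.

| Row | $\Phi_2$ | $A_m$ | $S_{rs}$ |
|---|---|---|---|
| 1 | $\frac12\kappa_{ab,a,b}$ | $\frac12\kappa_{mab,a,b}+\kappa_{ab,ma,b}$ | $\kappa_{ra,s,a}$ |
| 2 | $\frac16\kappa_{abc}\kappa_{a,b,c}$ | $\frac16\kappa_{mabc}\kappa_{a,b,c}+\frac12\kappa_{abc}\kappa_{ma,b,c}$ | $\frac12\kappa_{rab}\kappa_{s,a,b}$ |
| 3 | $\frac12\kappa_{abc,a}\kappa_{b,c}$ | $\frac12\kappa_{mabb,a}+\frac12\kappa_{abb,ma}+\kappa_{abc,a}\kappa_{mb,c}$ | $\frac12\kappa_{raa,s}+\kappa_{rsa,a}$ |
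| 4 | $\frac18\kappa_{abcd}\kappa_{a,b}\kappa_{c,d}$ | $\frac18\kappa_{maabb}+\frac12\kappa_{aabc}\kappa_{mb,c}$ | $\frac12\kappa_{rsaa}$ |
| 5 | $\frac12\kappa_{ab,ac}\kappa_{b,c}$ | $\kappa_{mab,ab}+\kappa_{ab,ac}\kappa_{mb,c}$ | $\frac32\kappa_{ra,sa}$ |
| 6 | $\frac12\kappa_{ab,c}\kappa_{ac,b}$ | $(\kappa_{mab,c}+\kappa_{ab,mc})\kappa_{ac,b}$ | $\frac12\kappa_{ra,b}\kappa_{sb,a}+\kappa_{ra,b}\kappa_{ab,s}$ |
| 7 | $\kappa_{ab,c}\kappa_{acd}\kappa_{b,d}$ | $(\kappa_{mab,c}+\kappa_{ab,mc})\kappa_{abc}+\kappa_{ab,c}\kappa_{mabc}+\kappa_{ab,c}\kappa_{acd}(\kappa_{mb,d}+\kappa_{md,b})$ | $3\kappa_{ra,b}\kappa_{sab}+\kappa_{ab,r}\kappa_{sab}$ |
| 8 | $\frac14\kappa_{abc}\kappa_{ade}\kappa_{b,d}\kappa_{c,e}$ | $\frac12\kappa_{mabc}\kappa_{abc}+\kappa_{abc}\kappa_{acd}\kappa_{mb,d}$ | $\frac54\kappa_{rab}\kappa_{sab}$ |
| 9 | $\frac12\beta_a\beta_a$ | $\beta_a(\kappa_{mab,b}+\kappa_{ab,mb}+\frac12\kappa_{mabb}+\kappa_{abc}\kappa_{mb,c})$ | $\frac12\beta_r\beta_s+\beta_a(\kappa_{ra,s}+\kappa_{rsa})$ |

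As in [1], the *formal expansion* of a moment is defined in two stages. One solves $\nabla L(\hat\vartheta)=0$ for $\hat\vartheta-\vartheta$ as a power series, without constant term, in the fluctuations $L_\alpha-\kappa_\alpha$. One then takes expectations term by term.

**Theorem.** *(a) Suppose that (2) holds and that (1) holds for derivatives and cumulants of all orders. Then the formal expansions of the bias and of the covariance are series in integer powers of $1/n$,*

$$
E[\hat\vartheta^j]-\vartheta^j=\frac{b_1^j}{n}+\frac{b_2^j}{n^2}+\cdots,\qquad
\operatorname{Cov}(\hat\vartheta^j,\hat\vartheta^k)=\frac{i^{jk}}{n}+\frac{C_2^{jk}}{n^2}+\cdots,
\tag{4}
$$

*where*

$$
b_1^j=i^{jm}\beta_m,\qquad
b_2^j=i^{jm}\,(A_m+\kappa_{mrs}S_{rs}),\qquad
C_2^{jk}=i^{jr}i^{ks}\,(S_{rs}+S_{sr}-\beta_r\beta_s).
\tag{5}
$$

*(b) Suppose that (2) holds and that (1) holds for derivatives and cumulants of order at most six. Suppose also that there are an open ball $B$ about $\vartheta$ and a constant $K$ such that:*

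- *(R1) with probability $1-O(n^{-3})$, $L$ is $C^7$ on $B$ with seventh derivatives bounded by $K$;*
- *(R2) $\hat\vartheta$ is a stationary point of $L$ whenever it lies in $B$, and $E\big[|\hat\vartheta-\vartheta|^2\,\mathbf 1\{|\hat\vartheta-\vartheta|>\delta\}\big]=O(n^{-3})$ for each $\delta>0$.*

*Then (4) and (5) hold for the actual bias and covariance, with remainders $O(n^{-3})$.*

Part (a) is the result of [1], where $n$ is set to 1 at the end and only the diagonal of $C_2$ is displayed. Part (b) is an addition, and its extra hypotheses play no role in (a).

## III. Expansions in colored Gaussian noise

Consider data $x=\rho\,h(\vartheta)+w$, where $w$ is zero mean Gaussian noise. Let $\langle\cdot,\cdot\rangle$ be the noise-weighted scalar product, so that $E[\langle w,u\rangle\langle w,v\rangle]=\langle u,v\rangle$. We take $h$ smooth, with linearly independent first derivatives at $\vartheta$. We normalize $\|h(\vartheta)\|=1$, so that $\rho$ is the SNR. Up to a term independent of $t$,

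$$
\frac{l(t)}{\rho^2}=-\tfrac12\|h(t)-h(\vartheta)\|^2+\frac1\rho\,\langle w,h(t)-h(\vartheta)\rangle .
\tag{6}
$$

The last term is Gaussian, so (1) and (2) hold exactly with $n=\rho^2$. Cumulants with three or more strings vanish, and

$$
\kappa_{\alpha,\gamma}=\langle h_\alpha,h_\gamma\rangle,\qquad
\kappa_\alpha=-\sum\langle h_\gamma,h_{\gamma'}\rangle .
\tag{7}
$$

The sum runs over the unordered splittings of the positions of $\alpha$ into two nonempty strings $\gamma,\gamma'$.

The proof never requires $n$ to be an integer. The theorem therefore gives the expansions in inverse powers of the SNR directly. Rows 1 and 2 of Table I drop out.

Part (b) also applies under the following conditions: the data vector is finite, $h$ is continuous and one-to-one on a compact parameter set with $\vartheta$ in its interior, and $\hat\vartheta$ is a global maximizer. Indeed, (R1) holds on the event $\|w\|\le\rho$. Moreover, $l(\hat\vartheta)\ge l(\vartheta)$ and (6) give

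$$
\|h(\hat\vartheta)-h(\vartheta)\|\le 2\|w\|/\rho .
$$

By compactness, an error larger than $\delta$ then forces $\|w\|\ge c_\delta\rho$ for some $c_\delta>0$. This event has exponentially small probability and the error is bounded, which proves (R2).

## IV. One dimensional parameter space

For $D=1$ we scale the parameter so that $i=1$, and we label each string by its length. In Gaussian noise, (7) gives

$$
\kappa_3=-3\kappa_{2,1},\qquad \kappa_4=-4\kappa_{3,1}-3\kappa_{2,2},\qquad \kappa_5=-5\kappa_{4,1}-10\kappa_{3,2}.
$$

Equations (5) become

$$
\begin{aligned}
b_1&=-\tfrac12\kappa_{2,1},\qquad C_2=\tfrac72\kappa_{2,1}^2-\kappa_{3,1},\\
b_2&=-\tfrac18\kappa_{4,1}+\tfrac14\kappa_{3,2}+\kappa_{2,1}\kappa_{3,1}-\tfrac34\kappa_{2,1}\kappa_{2,2}-\tfrac98\kappa_{2,1}^3 .
\end{aligned}
\tag{8}
$$

For a scalar signal with $h'=1$ we obtain

$$
b_2=\tfrac54h''h'''-\tfrac18h''''-\tfrac{15}8h''^3,\qquad C_2+b_1^2=\tfrac{15}4h''^2-h''',
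$$

in agreement with Example 2 in the appendix of [1]. The one-parameter formulas in Sec. V of the arXiv text of [1] differ from (8), for instance by an 8 in place of $7/2$. They also disagree with that example and with the general formulas of [1], so we regard them as misprints.

When the parameter is the arrival time, each derivative multiplies the spectrum by an imaginary constant times the frequency. Then $\kappa_{2,1}=0$, and the ratio of the second to the first order variance is $\rho^{-2}K_4K_0/K_2^2$. Here $K_p$ is the $p$-th moment of the noise-weighted power spectrum of the signal. This is the criterion of [1] that $\rho^2$ must be large compared with the spectral kurtosis.

As a non-Gaussian check, take exponential observations with true rate 1. Then $\kappa_3=2$, $\kappa_4=-6$, $\kappa_5=24$ and $\kappa_{1,1,1}=-2$, and derivatives beyond the first are deterministic. Table I gives $\beta=1$, $A=-4$ and $S=5/2$, so that $b_1=b_2=1$ and $C_2=4$. These values match the exact mean $n/(n-1)$ and the exact variance $n^2/[(n-1)^2(n-2)]$.

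## V. Full parameter space

This section translates (5) into the notation of Eqs. (2.2)–(2.4) of [1]. It is not needed for the proof of the theorem. Those equations use the raw moments $\upsilon$ at $n=1$. Since $\kappa_c=0$,

$$
\upsilon_\alpha=\kappa_\alpha,\qquad
\upsilon_{\alpha,\gamma}=\kappa_{\alpha,\gamma}+\kappa_\alpha\kappa_\gamma,\qquad
\upsilon_{\alpha,\gamma,c}=\kappa_{\alpha,\gamma,c}+\kappa_\alpha\kappa_{\gamma,c}+\kappa_\gamma\kappa_{\alpha,c}.
\tag{9}
$$

*First order bias.* We have $\beta_m=\frac12(\upsilon_{maa}+2\upsilon_{ma,a})$, which gives Eq. (2.2) of [1].

*Second order variance.* Let a subscript $j$ stand for an index raised with $i^{jm}$ and not summed. The last column of Table I gives

$$
\begin{aligned}
C_2^{jj}={}&2\kappa_{ja,j,a}+\kappa_{jjaa}+3\kappa_{ja,ja}+2\kappa_{jja,a}+\kappa_{jaa,j}
+(\kappa_{jja}+\kappa_{ja,j})(\kappa_{abb}+2\kappa_{ab,b})\\
&+\kappa_{jab}\big(\tfrac52\kappa_{jab}+2\kappa_{ab,j}+\kappa_{j,a,b}\big)
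+\kappa_{ja,b}\big(6\kappa_{jab}+2\kappa_{ab,j}+\kappa_{jb,a}\big).
\end{aligned}
$$

By (9), $\kappa_{ja,j,a}=\upsilon_{ja,j,a}+i^{jj}$ and $\kappa_{ja,ja}=\upsilon_{ja,ja}-i^{jj}$. Every other $\kappa$ here equals the corresponding $\upsilon$. Passing to moments therefore adds the single term $-i^{jj}$, and the result is Eq. (2.4) of [1].

*Second order bias.* Equation (2.3) of [1] begins with a bracket equal to $-b_1$. It continues with 52 monomials, which we number in printed order. In monomial 22, $v_{abe,f}v_{cfg}$ must be read as $v_{abe,f}v_{cdg}$, as it is printed in [2]. With $\kappa$ in place of $\upsilon$, these monomials are exactly the terms of $b_2$ in (5), as Table II shows.

**Table II.** The monomials of Eq. (2.3) of [1], in the order of the entries of Table I. Numbers joined by a plus sign add up to one entry.

| Row | $A_m$ | $\kappa_{mrs}S_{rs}$ |
|---|---|---|
| 1 | 5, 6 | 27 |
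| 2 | 29, 28 | 47 |
| 3 | 4, 2, 19 | 23, 21 |
| 4 | 1, 8 | 12 |
| 5 | 3, 25 | 13+14 |
| 6 | 18, 24 | 44, 45 |
| 7 | 22, 15, 9, 52, 51 | 35+37+38+41, 39 |
| 8 | 11, 48 | 31+33 |
| 9 | 17+20, 16+26, 7+10, 49+50 | 30+34+36+43, 42+46, 32+40 |

It remains to collect the product terms of (9). Monomials 2, 3, 5, 13, 14, 15, 16, 27 and 28 produce

$$
\big(-\tfrac12-1+\tfrac12+\tfrac12+1+1+\tfrac12-1-\tfrac12\big)\kappa_{maa}=\tfrac12\kappa_{maa}.
$$

Monomials 6, 24, 25 and 26 produce $(-2+1+1+1)\kappa_{ma,a}=\kappa_{ma,a}$. The total is $\beta_m$, which cancels the opening bracket. The two expressions for $b_2$ are therefore equal.

## VI. Conclusions

For a smooth model satisfying (1) and (2), the second order bias and covariance of the MLE both follow from one derivative of the nine-term scalar $\Phi_2$. The long expressions of [1] are what the product rule makes of that scalar. The same calculation covers independent samples in arbitrary noise and signals in colored Gaussian noise. Under (R1) and (R2) it describes the actual moments up to $O(n^{-3})$.

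## Appendix A: Derivation from the expected maximum

We choose affine coordinates in which $\vartheta=0$ and $i_{ab}=\delta_{ab}$. This loses nothing, because (4) and (5) are covariant under such changes.

Write the Taylor polynomial of degree six of $L(t)-L(0)$ as $\lambda(t)+H(t)$. Here $\lambda$ is its mean and $H$ is a centered random polynomial. We identify $H$ with its finite vector of coefficients, of Euclidean norm $|H|$.

By (2) and the implicit function theorem, for small $H$ the polynomial $\lambda+H$ has a unique stationary point $u(H)$ near 0. It is analytic in $H$, and $u(0)=0$. The truncation removes from the stationarity equation only terms of degree at least six in $u$. Hence the Taylor series of $u(H)$ agrees with the formal solution of Section II through degree five.

### 1. Powers of $1/n$

The expectation of a product of random variables is the sum, over the partitions of the factors, of the products of the joint cumulants of the blocks [15, Ch. 2]. Apply this to $k$ linear combinations of the fluctuations. Blocks of size one vanish. By (1), a partition into $p$ blocks carries the factor $n^{p-k}$, and $p\le k/2$.

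It follows that only integer powers of $1/n$ occur, and that each comes from finitely many degrees $k$. In particular:

- degree one contributes nothing;
- degree two contributes only to $n^{-1}$;
- degree three contributes only to $n^{-2}$;
- degree four contributes its three pairings to $n^{-2}$, and otherwise only to $n^{-3}$;
- higher degrees contribute only to $n^{-3}$ and beyond.

The same count gives $E|H|^6=O(n^{-3})$.

### 2. The source term

Let $f$ be a polynomial of degree at most two with $f(0)=0$. For small $\epsilon$ and $H$, let $M(\epsilon,H)$ be the value of $\lambda+\epsilon f+H$ at its stationary point near 0. By the implicit function theorem, $M$ is jointly analytic. The displacement of a stationary point does not change the value to first order, so

$$
\partial_\epsilon M(0,H)=f(u(H)).
\tag{A1}
$$

Expand $M$ in powers of $H$. The expectation of each homogeneous term is a polynomial in $1/n$ whose coefficients are analytic in $\epsilon$. Let $\Phi_1(\epsilon)$ and $\Phi_2(\epsilon)$ be the total coefficients of $n^{-1}$ and $n^{-2}$. Reading (A1) degree by degree gives the formal expansion

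$$
E f(\hat\vartheta)=\frac{\Phi_1'(0)}{n}+\frac{\Phi_2'(0)}{n^2}+\cdots .
\tag{A2}
$$

### 3. The height of the peak

Fix $\epsilon$. Let $t_\epsilon$ be the stationary point of $\lambda+\epsilon f$ near 0, and let $J$ be minus the Hessian there. We extend the notation as follows.

- $H_\alpha$ and $\kappa_\alpha$ are the derivatives at $t_\epsilon$ of $H$ and of $\lambda+\epsilon f$.
- For $k\ge2$, $\kappa_{\alpha_1,\dots,\alpha_k}=n^{k-1}\operatorname{cum}(H_{\alpha_1},\dots,H_{\alpha_k})$. This is independent of $n$, by (1) and multilinearity.
- Repeated indices are contracted with $J^{-1}$.

At $\epsilon=0$ this is the notation of Section II. For $\epsilon\ne0$ the matrices $\kappa_{a,b}$ and $J_{ab}$ need not agree, so factors $\kappa_{a,b}$ must be kept.

Take linear coordinates $y$, centered at $t_\epsilon$, in which $J$ is the identity. Put $z_a=H_a$. Completing the square gives

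$$
\lambda+\epsilon f+H=M(\epsilon,0)+H(t_\epsilon)+\tfrac12|z|^2-\tfrac12|y-z|^2+R_3(y)+R_4(y)+\cdots,
$$

where the omitted terms have joint degree at least five in $(y,H)$, and

$$
\begin{aligned}
R_3(y)&=\tfrac12H_{ab}y_ay_b+\tfrac16\kappa_{abc}y_ay_by_c,\\
R_4(y)&=\tfrac16H_{abc}y_ay_by_c+\tfrac1{24}\kappa_{abcd}y_ay_by_cy_d .
\end{aligned}
$$

The stationary point satisfies $y=O(|H|)$ and $y-z=\nabla R_3(y)+O(|H|^3)$. Therefore $y=z+q+O(|H|^3)$, with

$$
q_a=\partial_aR_3(z)=H_{ab}H_b+\tfrac12\kappa_{abc}H_bH_c .
$$

At this point, up to errors $O(|H|^5)$, we have $|y-z|^2=|q|^2$, $R_3(y)=R_3(z)+|q|^2$ and $R_4(y)=R_4(z)$. Thus

$$
M(\epsilon,H)=M(\epsilon,0)+H(t_\epsilon)+\tfrac12|z|^2+R_3(z)+R_4(z)+\tfrac12|q|^2+O(|H|^5).
\tag{A3}
$$

All indices in (A3) are contracted, so it also holds in the original coordinates.

### 4. The expected height

We apply Step 1 to (A3). The term $\frac12|z|^2$ gives $\Phi_1=\frac12\kappa_{a,a}$. The terms of degree three and four give the first column of Table I, as follows.

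The two monomials of $R_3(z)$ give rows 1 and 2. In each monomial of $R_4(z)$ the three pairings are equal, which gives rows 3 and 4. Finally,

$$
\tfrac12|q|^2=\tfrac12(H_{ab}H_b)(H_{ac}H_c)+\tfrac12\kappa_{acd}(H_{ab}H_b)(H_cH_d)+\tfrac18\kappa_{abc}\kappa_{ade}(H_bH_c)(H_dH_e).
$$

In each monomial, two pairings join the two parentheses. In the first monomial they give rows 5 and 6. In the second they are equal and add up to row 7, and in the third they add up to row 8. The remaining pairings stay inside the parentheses. They replace $q_a$ by $\beta_a$ and give row 9.

### 5. The derivative

Let $f_m$ and $f_{rs}$ be the derivatives of $f$ at 0. Differentiate the equation $\nabla(\lambda+\epsilon f)(t_\epsilon)=0$ and the definition of $J$ at $\epsilon=0$, where $J$ is the identity. This gives

$$
\frac{d\,t_\epsilon^m}{d\epsilon}=f_m,\qquad
\frac{d\,(J^{-1})^{rs}}{d\epsilon}=f_m\kappa_{mrs}+f_{rs}.
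$$

Every single-string $\kappa$ in $\Phi_1$ and $\Phi_2$ has at least three indices, and $f$ has degree at most two. Hence all the $\kappa$'s in these scalars depend on $\epsilon$ only through $t_\epsilon$. The product rule then gives

$$
\Phi_2'(0)=f_mA_m+(f_m\kappa_{mrs}+f_{rs})\,S_{rs},
\tag{A4}
$$

where:

- $A_m$ is obtained by **appending $m$ to each string in turn**;
- $S_{rs}$ is obtained by **replacing each contracted pair of indices in turn by $r,s$**.

After these operations we may set $\kappa_{a,b}=\delta_{ab}$. The results are the last two columns of Table I.

The longest case is row 7, $\kappa_{ab,c}\kappa_{acd}\kappa_{b,d}$. Its five strings give the five terms listed under $A_m$. Opening the contractions $a$, $b$, $d$ and $c$ gives

$$
\kappa_{rb,c}\kappa_{sbc},\qquad \kappa_{ar,c}\kappa_{acs},\qquad \kappa_{as,c}\kappa_{acr},\qquad \kappa_{ab,r}\kappa_{abs}.
$$

The first three agree up to an exchange of $r$ and $s$, which accounts for the coefficient 3. In row 9 the two rules also act inside $\beta_a$, written as in (3).

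The same rules applied to $\Phi_1=\frac12\kappa_{a,a}$ give

$$
\Phi_1'(0)=f_m\kappa_{ma,a}+\tfrac12(f_m\kappa_{maa}+f_{aa})=f_m\beta_m+\tfrac12f_{aa}.
\tag{A5}
$$

Now insert (A4) and (A5) in (A2). The choice $f(t)=t^j$ gives $b_1^j=\beta_j$ and $b_2^j=A_j+\kappa_{jrs}S_{rs}$. The choice $f(t)=t^jt^k$ gives

$$
E[\hat\vartheta^j\hat\vartheta^k]=\frac{\delta_{jk}}{n}+\frac{S_{jk}+S_{kj}}{n^2}+\cdots .
$$

Subtracting the product of the biases yields $C_2^{jk}$. This proves part (a). ∎

### 6. The remainder

Assume the hypotheses of part (b). Let $T(H)$ be the Taylor polynomial of degree five of $f(u(H))$. Steps 1–5 show that

$$
E\,T(H)=\Phi_1'(0)/n+\Phi_2'(0)/n^2+O(n^{-3}).
$$

It is therefore enough to prove that $E|f(\hat\vartheta)-T(H)|=O(n^{-3})$.

Choose a ball $B'\subset B$ about 0, and then $\delta>0$ smaller than its radius, so that the following holds whenever $|H|\le\delta$: the function $u$ is analytic at $H$, $u(H)\in B'$, and the eigenvalues of the Hessian of $\lambda+H$ are at most $-\frac12$ on $B'$.

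Let $G$ be the event that the bound in (R1) holds, $|H|\le\delta$ and $|\hat\vartheta|\le\delta$. By (R1), (R2) and Markov's inequality, $P(G^c)=O(n^{-3})$.

On $G$ we have $\nabla L(\hat\vartheta)=0$. Taylor's theorem then gives $|\nabla(\lambda+H)(\hat\vartheta)|\le C|\hat\vartheta|^6$, with $C$ depending only on $K$ and $D$. The bound on the Hessian implies

$$
|\hat\vartheta-u(H)|\le 2C|\hat\vartheta|^6 .
$$

We may assume that $2C\delta^5\le\frac12$, so that $|\hat\vartheta|\le2|u(H)|=O(|H|)$. Hence $f(\hat\vartheta)-T(H)=O(|H|^6)$ uniformly on $G$, and $G$ contributes $O(n^{-3})$.

On $G^c$ we use the bound

$$
|f(\hat\vartheta)|+|T(H)|\le C'\big(1+|H|^6+|\hat\vartheta|^2\,\mathbf 1\{|\hat\vartheta|>\delta\}\big).
$$

Each of the three terms has expectation $O(n^{-3})$ over $G^c$. This proves part (b). ∎

### 7. Change of parameters

In [1] the covariance is deduced from the bias by a chain-rule theorem. We did not need that theorem, but it follows at once.

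**Corollary.** *Assume the hypotheses of part (a), and let $\xi=g(\vartheta)$ be smooth with a smooth inverse. Then each order of the formal bias of $\hat\xi$ is obtained from that of $\hat\vartheta$ by the substitution*

$$
\frac{\partial}{\partial\vartheta^m}\ \longrightarrow\ \frac{\partial}{\partial\xi^m}=\sum_s\frac{\partial\vartheta^s}{\partial\xi^m}\frac{\partial}{\partial\vartheta^s}.
$$

*Proof.* The derivatives of $L\circ g^{-1}$ are fixed linear combinations of those of $L$, so they satisfy (1). They also satisfy (2), because $\kappa_a=0$. By Step 1, each order of the bias is a polynomial in the $\kappa$'s and the $i^{ab}$, and this polynomial is the same for every model satisfying (1) and (2). Apply it to $L\circ g^{-1}$, whose stationary point is $\hat\xi=g(\hat\vartheta)$. ∎
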